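# A Scalable Deterministic Resetting Algorithm with Quasi-Periodic Memory for Synchronization of Pulse-Coupled Oscillators over All Rooted Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust global synchronization of identical pulse-coupled oscillators (PCOs) over a fixed directed graph with instantaneous links. Javed, Poveda and Chen showed that randomized resetting, with network-independent parameters, synchronizes every rooted digraph almost surely. They left open whether any deterministic resetting algorithm covers all rooted digraphs. We show that randomness is not needed, even for scalability. First, we give a deterministic phase-only rule that works on all rooted digraphs with $N$ vertices. Its tuning depends on $N$, which is unavoidable for phase-only rules that fix phase zero and are continuous near it. Our main result removes this dependence. Each agent has a compact memory containing a second, uncoupled oscillator of relative frequency $\alpha$. It emits pulses of variable width, both edges of which are detected by its out-neighbors. The agents are anonymous and know nothing about the network. This algorithm renders synchrony uniformly globally asymptotically stable on every rooted digraph if and only if $\alpha$ is irrational. In that case the phases agree exactly after finite time, from every initial phase and memory state. For $\alpha=(\sqrt5-1)/2$ this time is polynomial in $N$ and $\log(1/\delta)$, where $\delta$ is the smallest nonzero initial phase difference. The closed loop is a well-posed hybrid system, so synchronization is robust, with a margin that depends on the network.

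## 1. Introduction

Consider $N$ agents that communicate over a directed graph (digraph). Agent $i$ has a phase $\tau_i\in[0,1]$. With the common period as the unit of time,

$$\dot\tau_i=1\ \text{ while }\tau_i<1,\qquad \tau_i^+=0\ \text{ when }\tau_i=1. \tag{1}$$

At each such reset the agent *fires*, and every out-neighbor $j$ applies a phase update rule

$$\tau_j^+=\mathcal P(\tau_j). \tag{2}$$

Such networks of pulse-coupled oscillators (PCOs) are classical models of biological synchrony [4]. They are also used to coordinate clocks in engineered networks [3].

A digraph can be synchronized only if it is rooted. For delay-advance rules, rootedness is also sufficient when the initial phases lie in an open half circle [8]. Deterministic results for arbitrary initial phases have required special topologies, such as cycles [5], chains and directed trees [6], or undirected trees [7].

The binary rule, which sends $\tau_j$ to $0$ below a threshold $r$ and to $1$ above it, covers more. It is robustly and globally synchronizing on every strongly connected digraph if $0<r<1/N$ [3]. Javed, Poveda and Chen [1] showed that the order $1/N$ cannot be improved, that it is not needed on rooted acyclic digraphs, and that on some rooted digraphs no positive thresholds work. They then used random transmissions to obtain almost sure synchronization on all rooted digraphs with *scalable*, that is, network-independent, tuning. Other randomized schemes appear in [2,7,9]. Whether a deterministic resetting algorithm can achieve global synchronization on all rooted digraphs is posed as an open problem in [2].

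There is good reason to doubt that such an algorithm could be scalable. On a long cycle, identical agents can carry a rotating wave in which each repeats its neighbor's history with a small time shift. Locally, this wave resembles synchrony under a small disturbance. In the model of synchronous rounds, Charron-Bost and Penet de Monterno [10] used such waves to prove that no deterministic algorithm with a fixed finite state set synchronizes all directed cycles from all states. The size-independent deterministic algorithms that they discuss use unbounded memory [11].

This paper solves the problem of [2], both in its original form and with the added requirement of scalability. The contributions are as follows.

1. Theorem 1 gives a deterministic rule of the form (2), tuned using only $N$, that synchronizes every rooted digraph with $N$ vertices. Proposition 1 shows that no rule (2) that fixes $0$ and is continuous near $0$ works for all $N$.

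2. Theorem 2, our main result, gives a single deterministic algorithm for identical anonymous agents, with a compact state space, that renders synchrony uniformly globally asymptotically stable on **every** rooted digraph. Each agent uses an uncoupled auxiliary oscillator of frequency $\alpha$. The algorithm works on all rooted digraphs exactly when $\alpha$ is irrational.

3. For irrational $\alpha$, synchronization is exact after finite time. For $\alpha=(\sqrt5-1)/2$, every solution synchronizes within $O(N^9+N^5\log(1/\delta))$ periods, where $\delta$ is the smallest nonzero initial phase difference. By comparison, the guarantee in [1, Thm. 3] is probabilistic, and its time scale is at least exponential in $N$.

The algorithm of Theorem 2 asks more of an agent than (1)–(2). It stores three real variables and a few bits, and it detects both the rising and the falling edge of each incoming pulse, even when pulses overlap. It uses no identifiers, degrees, size bounds or initialization. As in [1], *deterministic* means free of random inputs: ties may be resolved arbitrarily, and the results hold for every resolution.

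Several ingredients have precedents. Vacus and Ziccardi [12] eliminate leaders by relayed pulses, in a randomized protocol on undirected graphs, and Lemma 4 below is a directed analogue of their comparison of beep counts. Followers that time out and take over are standard [14]. The use of an irrational rotation to exclude periodic configurations recalls Kari's aperiodic tiles [15].

Section 2 gives preliminaries. Sections 3 and 4 treat the phase-only rule and the scalable algorithm. Section 5 works through an example, and Section 6 concludes.

**Notations.** We write $\mathbb T=\mathbb R/\mathbb Z$, and $\|a\|$ for the distance from $a$ to the nearest integer. The Euclidean distance from $x$ to a set $\mathcal A$ is $|x|_{\mathcal A}$. Throughout, $N\ge2$.

## 2. Preliminaries

### 2.1 Notions from Graph Theory

Digraphs $\mathcal G=(\mathcal V,\mathcal E)$ have no self-arcs, and $(i,j)\in\mathcal E$ means that $j$ receives the pulses of $i$. A *root* is a vertex with a path to every vertex, and $\mathcal G$ is *rooted* if it has one. The roots induce a strongly connected subgraph, and every in-neighbor of a root is a root.

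A nonempty vertex set is *closed* if it contains all in-neighbors of its members. A closed set contains every root.

### 2.2 Hybrid Dynamical Systems

A hybrid dynamical system (HDS) [13] has the form

$$x\in C,\quad\dot x=f(x);\qquad\qquad x\in D,\quad x^+\in G(x). \tag{3}$$

Solutions are indexed by time $t$ and jump count $j$. We call (3) *well posed* if $C$ and $D$ are compact, $f$ is continuous, and $G$ has a compact graph and nonempty values on $D$. These properties imply the hybrid basic conditions of [13]. Variables in $\mathbb T$ are embedded in the unit circle, and logic variables in the integers.

A solution is *complete* if its domain is unbounded. It is *uniformly non-Zeno* if its number of jumps per unit of time is bounded.

### 2.3 Stability and Robustness Notions

Let $V(x)$ be the length of the shortest arc of $\mathbb T$ containing all phases. This function is continuous. The *synchronization set* is
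$$\mathcal A=\{x\in C\cup D:\ V(x)=0\}.$$
It is *uniformly globally asymptotically stable* (UGAS) if, for some $\beta\in\mathcal{KL}$, all solutions satisfy $|x(t,j)|_{\mathcal A}\le\beta(|x(0,0)|_{\mathcal A},t+j)$. The following notion is taken from [1].

**Definition 1.** An algorithm and a digraph form a *sync-pair* if all maximal solutions, from all points of $C\cup D$, are complete and uniformly non-Zeno, and $\mathcal A$ is UGAS.

We use three standard facts.

**Lemma 1.** *Let (3) be well posed, with all maximal solutions complete.*

*(a) Suppose that $V$ is nonincreasing along solutions in a compact forward invariant set, and that no complete solution in this set keeps $V$ at a positive constant. Then $V\to0$ along all maximal solutions in the set [13, Ch. 8].*

*(b) If $\mathcal A$ is stable and attracts every maximal solution, then it is UGAS [13, Thm. 7.12].*

*(c) If $\mathcal A$ is UGAS, there is $\beta\in\mathcal{KL}$ with the following property [13, Lemma 7.20]. For each $\nu>0$ there is $e^*>0$ such that, for disturbances bounded by $e^*$, all solutions of*
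$$x+e_1\in C,\ \ \dot x=f(x+e_2)+e_3;\qquad x+e_4\in D,\ \ x^+\in G(x+e_5)+e_6$$
*satisfy $|x(t,j)|_{\mathcal A}\le\beta(|x(0,0)|_{\mathcal A},t+j)+\nu$.*

## 3. Phase-Only Resetting Algorithms

### 3.1 Well-Posed Model and a Negative Result

We model (1)–(2) as in [1]. The flow set is $[0,1]^N$. At a jump, one agent with $\tau_i=1$ resets to $0$, and its out-neighbors apply the set-valued map whose graph is the closure of the graph of $\mathcal P$. This HDS is well posed.

The barrier $1/(N-1)$ found in [1, Prop. 1] is not specific to binary rules.

**Proposition 1.** *Let $N\ge3$, and let $\mathcal P:[0,1]\to[0,1]$ be continuous on $[0,\frac1{N-1}]$ with $\mathcal P(0)=0$. Then $\mathcal P$ and the directed $N$-cycle do not form a sync-pair.*

**Proof:** By the intermediate value theorem, some $\gamma\in(0,\frac1{N-1}]$ satisfies $\mathcal P(\gamma)+(N-1)\gamma=1$. On the cycle with edges $(i-1,i)$, let agent $i$ fire at the times $-i\gamma+N\gamma\mathbb Z$. It receives a pulse at phase $\gamma$, jumps to $\mathcal P(\gamma)$, and reaches $1$ after a further time $(N-1)\gamma$. This is a periodic solution that is not synchronized. ∎

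### 3.2 Positive Result on Rooted Digraphs

For $r\in(0,\frac12)$ and $\lambda\in[0,1)$, consider

$$\mathcal P_{r,\lambda}(\tau)=\begin{cases}0,&\tau\in[0,r),\\ 1,&\tau\in[r,\frac12),\\ 1-\lambda(1-\tau),&\tau\in[\frac12,1].\end{cases}$$

The choice $\lambda=0$ is the binary rule, which fails on a rooted digraph with three vertices [1, Prop. 3]. A slight softening repairs it.

**Theorem 1.** *For every $N$ and $r\in(0,\frac1{2N}]$ there is $\lambda^*\in(0,1)$ such that, for all $\lambda\in(0,\lambda^*)$, the rule $\mathcal P_{r,\lambda}$ forms a sync-pair with every rooted digraph on $N$ vertices.*

**Proof:** Two firings of one agent are at least $r$ apart, and solutions can always be continued. So maximal solutions are complete and uniformly non-Zeno.

*Step 1: entering a half circle.* First let $\lambda=0$. All resets to $0$ occur at times in $\{k-\tau_i(0):k\in\mathbb Z,\ i\in\mathcal V\}$. Split this set into *bursts*, the maximal runs whose consecutive gaps are at most $r$. Any $N$ consecutive gaps sum to at least $1$, so a burst lasts at most $(N-1)r<\frac12$.

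When a burst begins at a positive time, every phase exceeds $r$. Hence the first reset of any agent in that burst is a firing, and all its out-neighbors are also reset in that burst. A root is reset at some time in $[1,2]$, so the corresponding burst resets every agent. Thus $V<\frac12$ at some time $t\le3$.

We claim that, for all small $\lambda$, every maximal solution has $V<\frac12$ at some time $t\le4$. There are finitely many digraphs on $N$ vertices. If the claim fails, one of them has solutions with $\lambda\to0$ and $V\ge\frac12$ throughout $[0,4]$. Their numbers of jumps in $[0,4]$ are bounded. Pass to a subsequence along which the sequence of firing agents is fixed and the jump times and states converge. The limit is a solution for $\lambda=0$ with $V\ge\frac12$ on $[0,4]$, a contradiction.

*Step 2: convergence within a half circle.* This step follows the idea of [8]. When $V<\frac12$, choose reals $\xi_i\equiv t-\tau_i \pmod 1$ that span an interval of length $V$. They are constant during flows. If $i$ fires and $(i,j)\in\mathcal E$, then

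$$\xi_j^+=\xi_i\ \text{ if }\xi_j\le\xi_i,\qquad \xi_j^+=\xi_i+\lambda(\xi_j-\xi_i)\ \text{ if }\xi_j>\xi_i. \tag{4}$$

The interval can therefore only shrink, and $\mathcal A$ is stable.

Suppose that a complete solution keeps the interval equal to $[a,b]$, with $0<b-a<\frac12$. All firings occur in the *rounds* $k+[a,b]$, $k\in\mathbb Z$. In each full round every agent $j$ fires, since until then its phase exceeds $\frac12$ and can only be advanced. Let $k+f_j(k)$ be its first firing time in round $k$. Any later firing in the round is provoked by a pulse at the same instant. So every reset in the round occurs at one of the times $k+f_i(k)$.

Fix a root $z$. By (4) and $\lambda<1$, the inequality $f_i(k)<b$ propagates along edges. If $f_z(k)<b$, then all $\xi_j<b$ after round $k$, which is impossible. Hence $f_z(k)=b>a$ in every full round.

Now suppose $f_i(k)>a$, and let $j$ be $i$ or an out-neighbor of $i$. Then $\xi_j>a$ after round $k$, and (4) with $\lambda>0$ gives $f_j(k+1)>a$. Starting from $z$, we find that all $\xi_j>a$ after $N$ rounds, which is again impossible. Lemma 1(a),(b) completes the proof. ∎

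## 4. A Scalable Deterministic Resetting Algorithm

### 4.1 Well-Posed Hybrid Model

Fix $h=1/10$ and $\alpha\in\mathbb R$. Each agent has the following variables:

- a timer $\sigma\in[0,3]$, whose value modulo $1$ is the **phase** $\tau$;
- an auxiliary angle $\psi\in\mathbb T$ and a deadline $d\in[0,4.5h]$;
- a timeout $\theta\in\{1,2,3\}$;
- a conflict bit $c$ and a request bit $\ell$;
- a mode $q\in\{\mathsf{listen},\mathsf{fire},\mathsf{high},\mathsf{rest}\}$.

An agent is a *leader* if $\theta\le2$ and a *follower* if $\theta=3$. Its state space $X$ is the compact set defined by these constraints:

| mode | $\mathsf{listen}$ | $\mathsf{fire}$ | $\mathsf{high}$ | $\mathsf{rest}$ |
|---|---|---|---|---|
| constraint | $\sigma\le\theta$ | $\sigma=0$ | $\sigma\le d\le3.5h$ | $\sigma\le d$ and $d\ge h$ |

During flows,
$$\dot\sigma=1,\qquad\dot\psi=\alpha,$$
and the other variables are constant. An agent has four actions. Variables that are not mentioned keep their values; in particular, $\psi$ never jumps.

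- **(J1) Timeout.** If $q=\mathsf{listen}$ and $\sigma=\theta$, set $\sigma^+=0$ and $q^+=\mathsf{fire}$. If $\ell=1$ and $\psi\in(0,\frac12)$, set $\theta^+=2$ and $\ell^+=0$; we call this a *skip*. Otherwise set $\theta^+=1$.
- **(J2) Beat.** If $q=\mathsf{fire}$, start a pulse, and set $q^+=\mathsf{high}$, $d^+=h(3-2c+\|\psi\|)$ and $c^+=0$.
- **(J3) Release.** If $q=\mathsf{high}$ and $\sigma=d$, end the pulse, and set $q^+=\mathsf{rest}$ and $d^+=\sigma+h$. If $\sigma<2h$, set $\ell^+=1$.
- **(J4) Recovery.** If $q=\mathsf{rest}$ and $\sigma=d$, set $q^+=\mathsf{listen}$.

Let $\eta(\psi)=\exp(-1/\|\psi\|)$, with $\eta(0)=0$. An agent reacts to its in-neighbors in three cases only.

- **(R1)** If a pulse starts while $q=\mathsf{listen}$, set $\sigma^+=0$, $\theta^+=3$ and $q^+=\mathsf{fire}$.
- **(R2)** If a pulse starts while $q\in\{\mathsf{high},\mathsf{rest}\}$ and $\sigma>\eta(\psi-\alpha\sigma)$, set $c^+=1$.
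- **(R3)** If a pulse ends while $q=\mathsf{high}$, set $d^+=\sigma$.

The HDS $\mathcal H(\alpha,\mathcal G)$ has $C=X^N$, and $D$ is the set of states at which some action is enabled. A jump consists of one action of one agent, together with the reactions of its out-neighbors. Simultaneously enabled actions may occur in any order. We take the closure of the graph of the jump map, so both outcomes are allowed on the boundary of each test in (J1), (J3) and (R2).

**Remark 1.** Leaders originate pulses and followers relay them. A pulse that arrives too soon to be relayed is recorded as a conflict by (R2). The conflict shortens the agent's next pulse, and (R3) carries this news downstream to the leaders. They respond by leaving out a beat, but only when their own angle $\psi$ permits it.

**Lemma 2.** *The HDS $\mathcal H(\alpha,\mathcal G)$ is well posed. Its maximal solutions are complete and uniformly non-Zeno, and $V$ is nonincreasing along them.*

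**Proof:** The sets $C$ and $D$ are compact, and $G$ has a closed graph and maps $D$ into $C$. Flow is possible from every point of $C\setminus D$. Between two beats, an agent acts at most three times and at least $h$ units of time pass. Finally, a phase changes at a jump only through (R1), where the receiver copies the phase $0$ of the sender. ∎

### 4.2 Global Synchronization: Stability and Convergence Time

For an unsynchronized initial state, let $\delta\in(0,\frac12]$ be the smallest nonzero value of $\|\tau_i(0,0)-\tau_j(0,0)\|$.

**Theorem 2.**

*(a) If $\alpha$ is irrational and $\mathcal G$ is rooted, then $(\alpha,\mathcal G)$ is a sync-pair. Moreover, every solution from every unsynchronized state in $X^N$ lies in $\mathcal A$ for all $t>T^*$, where $T^*<\infty$ depends only on $\alpha$, $N$ and $\delta$.*

*(b) For $\alpha=(\sqrt5-1)/2$, one can take $T^*=O(N^9+N^5\log(1/\delta))$, with an absolute constant.*

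*(c) If $\alpha$ is rational, there is a directed cycle $\mathcal G$ such that $(\alpha,\mathcal G)$ is not a sync-pair.*

Lemma 1(c) gives the following consequence.

**Corollary 1.** *For irrational $\alpha$ and rooted $\mathcal G$, the system $\mathcal H(\alpha,\mathcal G)$ satisfies the robustness bound of Lemma 1(c), with $\beta$ and $e^*$ depending on $\alpha$ and $\mathcal G$.*

We prove Theorem 2 through six lemmas. In all of them, $\alpha$ is irrational, $\mathcal G$ is rooted, and a maximal solution with an unsynchronized initial state is fixed. We begin with three observations.

- All beats occur at times in $\Gamma=\{k-\sigma_i(0,0):k\in\mathbb Z,\ i\in\mathcal V\}$, because phases are only copied. Distinct points of $\Gamma$ are at least $\delta$ apart.
- Each agent beats by time $3$, and its consecutive beats are at most $3$ apart. It recovers within $4.5h<\frac12$ of a beat, and then listens until its next beat.
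- Call a path *lit at $s$* if all its vertices beat at time $s$. If $v$ beats at $s>0$, then tracing (R1) backwards gives a path lit at $s$, ending at $v$, from an agent that timed out at $s$. We call that agent a *source* of the beat. It may be $v$ itself.

The first lemma disposes of ties. Call $t\in\Gamma\cap[1,\infty)$ *exceptional* if some agent releases or recovers at $t$, or has $\psi(t)=0$.

**Lemma 3.** *There are at most $9N^3$ exceptional instants.*

**Proof:** The set $\Gamma$ consists of at most $N$ classes modulo $1$. Since $\alpha$ is irrational, each $\psi_i$ takes a given value at most once on each class. So at most $N^2$ instants of $\Gamma$ have some $\psi_i=0$.

A recovery at $t\ge1$ occurs exactly $h$ after a release. A release at time $1-h$ or later can be traced back through (R3) to an agent $i$ that reached the deadline set at its own beat, at some time $s\in\Gamma$. Hence every other exceptional instant has the form
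$$t=s+h\big(k+\|\psi_i(s)\|\big),\qquad k\in\{1,2,3,4\}.$$
As $0<t-s<1$, the classes of $s$ and $t$ determine $t-s$. Given these classes and $i$ and $k$, there are at most two possible values of $\psi_i(s)$, and so at most two of $s$. This gives at most $8N^3$ instants. ∎

An open interval $I\subset(1,\infty)$ is *regular* if it contains no exceptional instant. Write $v^m(s)$ for the time of the $m$-th beat of agent $v$ strictly after $s$.

**Lemma 4.** *Let $I$ be regular.*

*(a) If $(u,v)\in\mathcal E$ and $t<t'$ are consecutive beats of $u$ in $I$, then $v$ beats in $(t,t']$.*

*(b) If a path from $u$ to $v$ is lit at $s\in I$, then $v^m(s)\le u^m(s)$ whenever $u^m(s)\in I$.*

**Proof:** (a) Let $\rho$ be the release time of $u$ between the two beats. Since $t$ and $t'$ are not exceptional, $t<\rho<\rho+h<t'$. Suppose $v$ does not beat in $(t,t')$. If $v$ is in mode $\mathsf{high}$ at time $\rho$, then (R3) makes it release at $\rho$. So in every case $v$ is listening by time $\rho+h$. It therefore beats at $t'$.

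(b) Apply (a) to the successive intervals between beats, one edge at a time. ∎

An open interval $J$ is *steady* if $J\subset(a+3,b-3)$ for a regular interval $(a,b)$, and no agent changes between leader and follower during $J$. In a steady interval every source is a leader, and every beat of a leader follows its own timeout. Consecutive beats of a leader in $J$ are thus $2$ apart after a skip, and $1$ apart otherwise.

**Lemma 5.** *Let $(a,b)$ be regular. If $v$ beats at $s\in(a,b-2)$, then $v^1(s)\le s+2$. Moreover, removing at most $N$ points from $(a+3,b-3)$ leaves only steady intervals.*

**Proof:** A source of the beat has $\theta\le2$ after its timeout, so it beats again by $s+2$. Lemma 4(b) gives the first claim. A follower timing out at $t\in(a+3,b-3)$ would have consecutive beats at $t-3$ and $t$, which is now excluded. So no follower becomes a leader in this interval, and each agent changes role at most once. ∎

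For a leader $y$ that beats at a time $s$ in a steady interval, let $U(y,s)$ be the set of agents that have a path to $y$ lit at $s$. Then:

- **(U1)** No member of $U(y,s)$ beats in $(s,y^1(s))$, by Lemma 4(b).
- **(U2)** An agent outside $U(y,s)$ with an edge into $U(y,s)$ does not beat at $s$.

A skip of $y$ at $s$ is called *closed* if $U(y,s)$ is closed.

Let $\kappa$ be the least integer such that $\kappa\|W\alpha\|>\frac12$ for all integers $1\le W\le N$. Note that $\kappa\ge2$. We have the following property.

- **(P)** For $1\le W\le N$ and $\psi\in\mathbb T$, the points $\psi+lW\alpha$, $0\le l\le\kappa$, do not all lie in one closed half circle.

Indeed, lifting them to an interval of length $\frac12$ would give an arithmetic progression of $\kappa$ steps of size $\|W\alpha\|<\frac12$, which is too long to fit.

Applying (P) with $W=1$ to the half circle $[\frac12,1]$ gives a second property.

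- **(S)** If a leader times out at $s$ with $\ell=1$, and $[s,s+\kappa]$ lies in a steady interval, then it skips at some time in $[s,s+\kappa]$.

Set $M=\kappa N$ and $H=2NM^2$. The next lemma is the heart of the proof: a skip cannot keep travelling around a rotating wave.

**Lemma 6.** *Suppose a leader skips at $s_0$, and $[s_0,s_0+H]$ lies in a steady interval. Then a closed skip occurs in $[s_0,s_0+H-2]$.*

**Proof:** To a skip of a leader $y$ at $s$, attach the integer vector
$$E(y,s)=\big(y^m(s)-s\big)_{m=1}^{M}.$$
Its $m$-th entry lies in $[m,2m]$.

Suppose this skip is not closed. Choose an edge $(u,w)$ with $w\in U(y,s)$ and $u\notin U(y,s)$. By (U2) and Lemma 5, applied to the last beat of $u$ before $s$, agent $u$ beats at some $t\in(s,s+2)$. By (U1), $w$ does not beat at $t$, so it is not listening when this pulse starts. Hence $s<t<s+\frac12$.

Let the leader $y'$ be a source of the beat of $u$ at $t$. Applying parts (b), (a) and (b) of Lemma 4 to the three inequalities below, we get
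$$y^m(s)\le w^m(s)\le u^m(t)\le (y')^m(t),\qquad 1\le m\le M.$$
Both $y^m(s)-s$ and $(y')^m(t)-t$ are integers, and $t-s<1$. Therefore

$$E(y,s)\le E(y',t)\quad\text{entrywise.} \tag{5}$$

The first entry shows that $y'$ skips at $t$.

Start from the given skip and repeat this construction. Suppose that no closed skip appears during $N(M^2+1)$ steps. The times of the skips strictly increase. All times used are at most $s_0+N(M^2+1)/2+2M\le s_0+H-2$, so the construction remains in the steady interval.

Divide the steps into $M^2+1$ blocks of $N$. By (5), the sum of the entries of $E$ never decreases, and it can increase by at most $M^2$ in total. So $E$ is constant on the $N+1$ skips of some block. Two of these belong to the same leader $z$. They occur at times $t$ and $t+W$, for an integer $1\le W\le N$.

Since $E(z,t)=E(z,t+W)$, for each integer $0\le k\le M$ the agent $z$ beats at $t+k$ if and only if it beats at $t+W+k$. It beats at $t$ and not at $t+1$. Because $(\kappa-1)W+1\le M$, induction shows that it beats at $t+lW$ and not at $t+lW+1$, for every $0\le l\le\kappa$.

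So $z$ skips at all the times $t+lW$. By (J1), $\psi_z(t)+lW\alpha\in[0,\frac12]$ for $0\le l\le\kappa$. This contradicts (P). ∎

**Lemma 7.** *Let $J=(a,b)$ be steady. All skips in $(a,b-H)$ lie in a single interval of length $H+\kappa$.*

**Proof:** Let $s_0$ be the time of the first such skip. Lemma 6 gives a closed skip at some $t_1\le s_0+H-2$, so all roots beat at $t_1$. The roots induce a strongly connected subgraph. By Lemma 4(b), applied in both directions, they beat simultaneously for the rest of $J$.

Each root clears $c$ at $t_1$, and roots hear only roots. From then on, a root in mode $\mathsf{high}$ or $\mathsf{rest}$ sees a pulse start only when $\sigma=0$. At such instants $\eta(\psi)>0$, by regularity. So $c$ stays $0$ at every root.

From the next common beat $t_2\le t_1+2$ onward, all root pulses therefore last at least $3h$, and no root sets $\ell$. By (S), any outstanding request of a root leader is used by time $t_2+\kappa$. Hence no root skips in $J$ after $s_0+H+\kappa$.

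Now consider a skip at any $s\in(a,b-H)$. Lemma 6 gives a closed skip at some $t\ge s$ with $t+2\in J$. By (U1), the roots beat at $t$ and not in $(t,t+2)$. A source of a root's beat is itself a root, so some root skips at $t$. Thus $s\le t\le s_0+H+\kappa$. ∎

Every orbit of an irrational rotation is dense. By compactness, there is an integer $n$ with the following property.

- **(D)** For every $\psi\in\mathbb T$, some integer $0\le k<n$ satisfies $\|\psi+k\alpha\|<1/\ln(1/\delta)$, that is, $\eta(\psi+k\alpha)<\delta$.

Set $L=Nn+\kappa+5$.

**Lemma 8.** *If $[p,p+L]$ lies in a steady interval and contains no skip, then the network is synchronized at time $p+L$.*

**Proof:** Every source in this interval sets $\theta=1$. By Lemma 4(b),

$$v^1(s)\le s+1\quad\text{whenever $v$ beats at }s\in[p,p+L-1]. \tag{6}$$

Fix a leader $y$. It beats at some $s_0\in[p+3,p+4)$, and then at $s_k=s_0+k$ as long as $s_k\le p+L$. Write $U_k=U(y,s_k)$. By (U1) and (6), all members of $U_k$ beat at $s_{k+1}$, so $U_k\subseteq U_{k+1}$. These sets have between $1$ and $N$ elements. Hence $U_k=U_{k+n}$ for some $k\le(N-1)n$.

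We claim that $U_k$ is closed. Otherwise, take an edge $(u,w)$ with $u\notin U_k$ and $w\in U_k$. By (D), there is an index $i$ with $k\le i<k+n$ and $\eta(\psi_w(s_i))<\delta$.

By (U2) and (6), $u$ beats at some $t\in(s_i,s_{i+1})$. By (U1), $w$ does not beat at $t$. So $w$ is in mode $\mathsf{high}$ or $\mathsf{rest}$ when the pulse starts, and
$$\sigma_w=t-s_i\ge\delta>\eta(\psi_w(s_i))=\eta(\psi_w-\alpha\sigma_w).$$
Thus (R2) sets $c_w=1$, and the pulse that $w$ starts at $s_{i+1}$ lasts at most $1.5h$.

There is a path from $w$ to $y$ lit at $s_{i+1}$, and by regularity no agent releases at that instant. By (R3), each agent on the path releases no later than its predecessor. So $y$ releases with $\sigma_y\le1.5h$ and sets $\ell_y=1$. By (S), it skips by time $s_{i+2}+\kappa<p+L$. This contradiction proves the claim.

Consequently the roots belong to $U_k$ and to all later sets $U_i$. They have the phase of $y$ from just after $s_k$ until $p+L$. Since $y$ was arbitrary, all leaders have the same phase from time $p_1=p+4+(N-1)n$ until $p+L$. By (6), every agent beats in $(p_1,p_1+1]$, and it then has the phase of a source, which is a leader. Since $p_1+1<p+L$, the lemma follows. ∎

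We can now prove the main result.

**Proof of Theorem 2:** (a) Suppose that the network is not synchronized at time $t^*>1$. By Lemma 2, it was not synchronized earlier.

Let $J\subset(1,t^*)$ be steady. By Lemma 7, deleting from $J$ its final segment of length $H$, and one interval of length $H+\kappa$, leaves at most two intervals, both free of skips. By Lemma 8, each has length at most $L$. So $J$ has length at most $2H+\kappa+2L$.

By Lemma 3, the exceptional instants cut $(1,t^*)$ into at most $9N^3+1$ regular intervals. By Lemma 5, each of these, apart from two end segments of length $3$, splits into at most $N+1$ steady intervals. Therefore

$$t^*\le T^*:=1+(9N^3+1)\big(6+(N+1)(2H+\kappa+2L)\big). \tag{7}$$

So every maximal solution reaches $\mathcal A$. Since $V$ is continuous and nonincreasing on a compact state space, $\mathcal A$ is stable. Lemmas 1(b) and 2 finish part (a).

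(b) The number $\alpha=(\sqrt5-1)/2$ is a root of $x^2+x-1$, whose other root is $\alpha-\sqrt5$. If $p$ is the integer nearest to $W\alpha$, where $W\ge1$, then
$$1\le|p^2+pW-W^2|\le\|W\alpha\|\big(\sqrt5\,W+\tfrac12\big).$$
Hence $\|W\alpha\|>1/(3W)$. This gives $\kappa\le2N$ and $H\le8N^5$.

Let $n=\lceil3\ln(1/\delta)\rceil$. Dirichlet's theorem gives coprime $p,W$ with $1\le W\le n$ and $|W\alpha-p|<1/n$. The bound above forces $W>n/3$. The points $k\alpha$, $0\le k<W$, lie within $1/n$ of the equally spaced points $kp/W$. So every point of $\mathbb T$ is within $1/n+1/(2W)<3/n$ of one of them, and (D) holds. Thus $L=O(N\log(1/\delta))$, and (7) gives the stated bound.

(c) We adapt the unrolling argument of [10]. Let $\alpha$ be rational. Consider one leader that times out at time $0$ with $\psi=0$, and that receives its own pulses with delay $1/11<h$. Each delayed pulse starts while the agent is in mode $\mathsf{high}$ and ends while it is in mode $\mathsf{rest}$. So (R1) and (R3) never apply, and all its beats occur at integer times.

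Fix the outcomes of ties. At each timeout, the triple $(\psi,c,\ell)$ lies in a finite set and determines the next such triple. So there is a periodic trajectory, with an integer period $P\ge1$.

Take the directed cycle with $N=11P$ and edges $(i-1,i)$. Let agent $i$ follow this trajectory advanced in time by $i/11$. This is a solution of $\mathcal H(\alpha,\mathcal G)$ in which neighboring phases always differ by $1/11$. ∎

**Remark 2.** The tuning is independent of the network, but the robustness margin of this algorithm is not. An arbitrarily small change makes $\alpha$ rational, and part (c) then supplies a cycle on which synchronization fails. Theorem 2 is also consistent with [10], since $X$ is compact but not finite, and the communication models differ.

**Remark 3.** The proof of Lemma 3 shows more. For given initial phases, there are no exceptional instants unless some $\psi_i(0,0)$ lies in a certain countable set. Outside that case, the bound in (b) improves to $O(N^6+N^2\log(1/\delta))$. We do not claim that these exponents are sharp.

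## 5. Illustrative Example

Consider the digraph with edges $(1,2)$, $(2,3)$ and $(3,2)$, on which the binary rule fails for all positive thresholds [1, Prop. 3]. We trace one solution by hand.

Take $\alpha=(\sqrt5-1)/2$, with every $\psi_i(0,0)=0.1$, every bit equal to $0$, and every agent listening. Agents 1 and 3 are leaders that time out at $t=0.05$ and $t=0$, respectively. Agent 2 is a follower.

| time | event |
|---|---|
| $0$ | Agent 3 beats, and agent 2 relays the pulse. |
| $0.05$ | The root beats. Agent 2 is not listening, and it records a conflict because $0.05>e^{-10}$. |
| $1$ | Agents 3 and 2 beat. Agent 2 sets the short deadline $d\approx0.128$. |
| $\approx1.128$ | Agent 2 releases. So does agent 3, which sets $\ell=1$. |
| $2$ | Agents 3 and 2 beat. Since $\psi_3\approx0.336$, agent 3 skips. |
| $3$ | No agent beats. |
| $3.05$ | The pulse of the root is relayed by agents 2 and 3. All phases now agree. |

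## 6. Conclusions

Deterministic resetting can synchronize PCOs robustly and globally on every rooted digraph. A phase-only rule suffices when it may be tuned to the number of agents. With a compact memory and pulses of variable width, one algorithm serves all networks, and an irrational frequency ratio takes the place of random transmissions.

Three questions remain open: whether a scalable deterministic algorithm exists with pulses of zero width, what the optimal synchronization time is, and how slowly the robustness margin can decay with $N$.
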